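# Discrete-Time Adaptive Control in High Dimensions: Process Noise and the Exact Threshold for Near Dimension-Free Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boveiri and Mohajerin Esfahani proposed mirror descent for the adaptive control of nonlinear systems with a large structured parameter matrix and a linearly growing regressor. Their regret bound concerns noiseless systems and depends on the gradients along the closed-loop trajectory. We give an explicit mirror-descent law whose stability and regret bounds depend only on the problem data. The bounds are uniform in the horizon without noise, and they extend to martingale noise of finite variance, a case left open there. For sparse, group-sparse, low-rank, simplex and spectraplex models of dimension $N$, with noise bounded by $\sigma\le1$, the regret is $O(\sigma\sqrt{T\ln N}+\Phi)$. The start-up cost $\Phi$ is of order $\ln N$, $\ln^3N$ or $N^\alpha\ln N$ according as a loop gain is below, equal to or above one, and $\alpha$ is explicit. Lower bounds for all causal controllers match the first two rates up to constants and show that the exponent $\alpha$ is exact.

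## 1. Introduction

### 1.1 Problem description

We study the system of [1] with process noise,
$$X_{t+1}=\mathcal A(X_t)+\mathcal B\big(\Theta\Psi(X_t,t)+U_t\big)+W_t. \tag{1}$$
The state is $X_t\in\mathbb R^{n_1\times n_2}$, with $X_0$ deterministic, and the input is $U_t\in\mathbb R^{m\times n_2}$. The linear operators $\mathcal A,\mathcal B$ and the regressor $\Psi$ are known. The matrix $\Theta\in\Omega\subset\mathbb R^{m\times k}$ is unknown.

The state should follow the reference $X^{\rm d}_{t+1}=(\mathcal A-\mathcal{BK})(X^{\rm d}_t)+\mathcal B(U^{\rm d}_t)$, where $\mathcal A-\mathcal{BK}$ is Schur stable and $U_t^{\rm d}$ is bounded.

**Control law.** We use the certainty-equivalent input
$$U_t=-\mathcal K(X_t)-\widehat\Theta_t\Psi(X_t,t)+U^{\rm d}_t. \tag{2}$$
Put $\mathcal L_tP:=\mathcal B(P\Psi(X_t,t))$. At time $t+1$ the controller can compute
$$Y_t:=X_{t+1}-\mathcal A(X_t)-\mathcal B(U_t)=\mathcal L_t\Theta+W_t$$
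and the residual
$$\widetilde X_{t+1}:=X_{t+1}-(\mathcal A-\mathcal{BK})(X_t)-\mathcal B(U^{\rm d}_t).$$
For any controller, define
$$e_t:=\widetilde X_{t+1}-W_t,\qquad \operatorname{Reg}(T):=\frac12\,\mathbb E\sum_{t<T}\|e_t\|_{\rm F}^2 .$$
Under (2) we have $e_t=\mathcal L_t(\Theta-\widehat\Theta_t)$, so this is the regret of [1]. Fix a norm $\|\cdot\|$ on $\mathbb R^{m\times k}$, with dual $\|\cdot\|_*$.

**Assumption 1 (Linear growth).** A known positive function $\ell$ satisfies $\|\mathcal B(P\Psi(X,t))\|_{\rm F}\le\ell(X,t)\|P\|$ for all $P$. There are $a\in[0,1)$ and $c,g>0$ such that, for every input sequence,
$$\ell_t:=\ell(X_t,t)\le c+g\xi_t,\qquad\text{where }\ \xi_0=0,\quad \xi_{t+1}=a\xi_t+\|\widetilde X_{t+1}\|_{\rm F}.$$

The growth condition $\|\Psi(X,t)\|\le c_1+c_2\|X\|$ of [1] implies this assumption. Indeed, take $\ell$ proportional to $1+\|\Psi\|$. If $a<1$ exceeds the spectral radius of $\mathcal A-\mathcal{BK}$, then $\|X_t\|_{\rm F}$ is bounded by an affine function of $\xi_t$. We call $g/(1-a)$ the *loop gain*. It equals one exactly when $a+g=1$.

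**Assumption 2 (Mirror map).** The function $f$ is lower semicontinuous and $1$-strongly convex for $\|\cdot\|$, with closed convex domain $\Omega\ni\Theta$. Moreover, $\min f=0$ and $f\le D$ on $\Omega$ for a known $D\ge1$.

Any strongly convex mirror map takes this form after subtracting an affine function, rescaling, and restricting to a sublevel set containing $\Theta$. Without noise, $D$ need not be known (Remark 1).

**Assumption 3 (Noise).** For some filtration, $W_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[W_t\mid\mathcal F_t]=0$, and $\mathbb E[\|W_t\|_{\rm F}^2\mid\mathcal F_t]\le\sigma^2$.

### 1.2 Contributions

For $W_t\equiv0$, the main results of [1] state that mirror descent with a Polyak-type step size achieves asymptotic tracking and
$$\operatorname{Reg}(T)\le\Big(\frac{D_f(\Theta,\widehat\Theta_0;Z_0)}{2\mu}\sum_{t<T}\big(\epsilon_{t+1}+\|\mathcal L_t^\top\widetilde X_{t+1}\|_*^2\big)\Big)^{1/2}. \tag{3}$$
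Here $D_f$ is the Bregman divergence, $\mu$ is the modulus of strong convexity, and $\epsilon_{t+1}\ge0$ regularizes the step size. The divergence can be made logarithmic in the dimension. The gradients, however, depend on the state, and Section 2 shows that they can be polynomially large. We remove this dependence, admit noise, and determine the optimal dependence on the dimension.

**Parameter update law.** The law runs two mirror estimates. The first has a dead zone and reacts at full speed to large residuals. The second averages the noise, and its prediction is clipped to a ball around the prediction of the first. The *basic tuning* applies to every mirror map and does not use $a,c,g$ or $\sigma$. The *entropic tuning* uses $a,c,g$ and shrinks the first estimate when the state is large.

**(i) Stability and state convergence.** For every disturbance sequence, the residual is bounded by an affine function of the largest disturbance so far. Without noise, the tracking error vanishes and the regret is bounded uniformly in $T$ (Theorem 2).

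**(ii) Performance.** Under Assumption 3, the regret is $O(\sigma(1+\sigma)\sqrt{DT})$ plus a start-up term (Theorem 4). That term is constant in $T$ for bounded noise, and it is $o(\sqrt T)$ if some noise moment of order above four is bounded. This answers the question posed in [1, Section 6].

**(iii) Exact dependence on the dimension.** Define
$$I(y):=\tfrac{1+y}2\ln(1+y)+\tfrac{1-y}2\ln(1-y),\qquad \alpha:=2\max_{0<\gamma\le1}\frac{\ln(a+g\gamma)}{I(\gamma)}\quad(a+g>1). \tag{4}$$
For each of the five structured sets of Section 4, with dimension parameter $N$, the worst-case noiseless regret is as follows, up to constants (Corollary 6 and Theorem 7).

| Regime | Proposed law | Lower bound for every controller |
|---|---|---|
| $a+g<1$ | $\ln N$ | $\ln N$ |
| $a+g=1$ | $\ln^3N$ | $\ln^3N$ |
| $a+g>1$ | $N^\alpha\ln N$ | $N^\alpha/(\ln N)^{4\alpha}$ |

Noise with a known bound $\sigma\le1$ adds $\sigma\sqrt{T\ln N}$. This term is also optimal when $\sigma^{-2}\ln N\le T\le\sigma^2N^{2-\varepsilon}$.

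### 1.3 Motivation and related literature

When the regressor grows with the state, an estimation error enlarges the next regressor and hence the next error. A guarantee on the transient must account for this feedback.

**Adaptive control.** Dead zones and normalized gradient laws are classical [2]. Miller [3] proved a bounded noise gain for linear plants under Euclidean projection updates. For least-squares self-tuning regulators, Guo [4] proved asymptotically logarithmic regret, with a constant proportional to the number of parameters. Boffi, Tu and Slotine [5] obtained finite-time regret bounds for matched uncertainty with bounded regressors, in Euclidean geometry. The recent works [6, 7] give almost-sure asymptotic guarantees for nonlinear parameterizations.

On the negative side, Chen and Hazan [8] proved a start-up cost exponential in the state dimension for unknown linear systems. Ho [9] found the exact minimax peak for a scalar plant with one unknown parameter. These results do not determine the dimension dependence for structured parameters.

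**Mirror descent.** For bounded features and noiseless data, horizon-free loss bounds of order $\ln N$ are classical [10], as is the binary-search lower bound [11]. Our entropic step size has the form used in margin-maximizing boosting [12], and its matrix analysis by the Golden–Thompson inequality follows [13]. The averaging estimate is the scale-free algorithm of Orabona and Pál [14]. The resets are a version of the doubling trick. The lower bounds use the known fact that random sign polytopes contain large cubes [15, 16], of which we prove the version needed.

To our knowledge, the shrinkage inequality of Lemma 1, the closed-loop bounds and the three-regime characterization are new.

**Paper structure.** Section 2 gives a scalar example. Section 3 presents and analyzes the update law, Section 4 treats the structured sets, and Section 5 proves the lower bounds. Section 6 concludes. The appendix proves three auxiliary lemmas.

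**Notation.** We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\mathcal L_t^\top$ for the adjoint, $x_+=\max\{x,0\}$, and $w_T=\max_{t<T}\|W_t\|_{\rm F}$. We set $0/0=0$. Unless stated otherwise, $C$ is a positive constant that depends only on $(a,c,g)$ and may change between occurrences.

## 2. Motivating Example: Polynomial Regret of the Polyak-Type Law

Let $g>1/2$ and $N\ge5$, and consider
$$x_{t+1}=\theta^\top\psi(x_t)+u_t,\qquad x_0=0,\qquad \psi(x)=(1+g|x|)(1,-1,\dots,-1)^\top\in\mathbb R^N,$$
with $\theta=(1,0,\dots,0)^\top$. Assumption 1 holds for the $\ell_1$ norm with $a=0$ and $c=1$.

Apply $u_t=-\widehat\theta_t^\top\psi(x_t)$ with the simplex law of [1], started at the uniform vector. That law multiplies the $i$th weight by $\exp(\eta_{t+1}x_{t+1}\psi_i(x_t))$ and normalizes, and its step size satisfies $\eta_{t+1}\le(1+g|x_t|)^{-2}$. If $\pi_t$ is the first weight, then
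$$x_{t+1}=2(1-\pi_t)(1+gx_t).$$
Every exponent has magnitude at most $2$, so $\pi_t\le e^{4t}/(N-1)$. For $n=\lfloor\frac14\ln\frac{N-1}4\rfloor$ this gives $\sum_{t\le n}\pi_t\le\frac12$. Hence
$$x_{n+1}\ge2(2g)^n\prod_{t\le n}(1-\pi_t)\ge(2g)^n .$$
The regret is therefore at least of order $N^{\ln(2g)/2}$. This is consistent with (3), whose right-hand side is then polynomial in $N$. For every $g\in(1/2,1)$, the entropic tuning below has regret $O(\ln N)$ on the same system.

## 3. Mirror Updates for Adaptive Control with Process Noise

### 3.1 Preliminaries

Under Assumption 2, the conjugate $f^*$ is differentiable and $1$-smooth for $\|\cdot\|_*$, the gradient $\nabla f^*$ takes values in $\Omega$, and $f^*(0)=0$. The diameter of $\Omega$ is at most $\sqrt{8D}$.

For a scalar convex function $G$, put $D_G(y,p)=G(y)-G(p)-G'(p)(y-p)$. We use the inequality
$$f^*(Z+\eta V)-f^*(Z)\le G^*(G'(p)+\eta)-G^*(G'(p)),\qquad p=\langle V,\nabla f^*(Z)\rangle. \tag{5}$$
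For $G(y)=y^2/2$ and $\|V\|_*\le1$, it follows from smoothness.

Call $f$ *entropic* if $\Omega$ lies in the unit ball and (5) holds with $G=I$ for all $Z$, all $\eta$ and all $\|V\|_*<1$. Since $I'=\operatorname{artanh}$ and $I^*=\ln\cosh$, the right-hand side is then $\ln(\cosh\eta+p\sinh\eta)$. Both choices of $G$ have $G''\ge1$, so $|y-p|\le\sqrt{2D_G(y,p)}$.

The next lemma bounds the growth of the state in one step by the information gained in that step. It is proved in Appendix A.1.

**Lemma 1 (Shrinkage inequality).** Let $a+g>1$. The maximum in (4) is attained at some $\gamma\in(0,1)$. Set
$$\lambda:=\frac{\gamma}{\operatorname{artanh}\gamma},\qquad \rho(\Delta):=\sqrt{\gamma^2+2\lambda(\Delta-I(\gamma))}.$$
Then $\rho$ is well defined on $[0,\infty)$ and $a+g\rho(0)<1$. For all $y,p\in(-1,1)$ and $\Delta\ge0$,
$$|y-\lambda p|\le\rho\big(D_I(y,p)\big),\qquad a+g\rho(\Delta)\le e^{\alpha\Delta/2}.$$

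When $a+g\le1$, we set $\lambda:=0$.

### 3.2 Parameter update law

The law maintains a dual variable $Z_t$, a counter $S_t$ and a dead-zone level $b_t$. Initially $Z_0=0$, $S_0=0$, and $b_0\ge0$ is arbitrary. Put
$$s_t:=2c+g\xi_t,\qquad M_t:=4c+\frac{4gb_t}{1-a}.$$
The two tunings are:

- **Basic tuning, for any $f$:** $G(y)=y^2/2$, $\nu_t=\ell_t$ and $\lambda_t=1$.
- **Entropic tuning, for entropic $f$:** $G=I$, $\nu_t=s_t$ and $\lambda_t=\lambda+(1-\lambda)\min\{1,M_t/s_t\}$.

**Estimate.** With $\Gamma_i:=\mathcal L_i^\top(\mathcal L_iQ_i-Y_i)$, compute
$$P_t=\nabla f^*(Z_t),\qquad Q_t=\nabla f^*\Bigg(-\frac{\sqrt D\,\sum_{i<t}\Gamma_i}{\sqrt{\sum_{i<t}\|\Gamma_i\|_*^2}}\Bigg), \tag{6a}$$
$$\widehat\Theta_t=\lambda_tP_t+\frac{b_t}{\max\{b_t,\|\mathcal L_t(Q_t-\lambda_tP_t)\|_{\rm F}\}}\,(Q_t-\lambda_tP_t). \tag{6b}$$

**Update.** Let $R_t$ be the matrix of unit Frobenius norm in the direction of $Y_t-\lambda_t\mathcal L_tP_t$, or a fixed unit matrix if this difference vanishes. Set
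$$V_t=\frac{\mathcal L_t^\top R_t}{\nu_t},\quad p_t=\langle V_t,P_t\rangle,\quad y_t=\max\Big\{p_t,\frac{\langle R_t,Y_t\rangle-b_t}{\nu_t}\Big\},\quad \Delta_t=D_G(y_t,p_t).$$
In the entropic tuning, put $\Delta_t=\infty$ if $y_t\ge1$. If $S_t+\Delta_t\le D$, the step is *regular*, and
$$Z_{t+1}=Z_t+\big(G'(y_t)-G'(p_t)\big)V_t,\qquad S_{t+1}=S_t+\Delta_t,\qquad b_{t+1}=b_t. \tag{6c}$$
Otherwise the step is a *reset*, and
$$Z_{t+1}=0,\qquad S_{t+1}=0,\qquad b_{t+1}=1+2b_t+\max_{i\le t}\|\widetilde X_{i+1}\|_{\rm F}. \tag{6d}$$
Each step needs two evaluations of $\nabla f^*$ and no covariance matrix.

### 3.3 Closed-loop stability and finite-time performance

Define
$$\Phi:=\begin{cases}D\,e^{g^2D/(1-a)}&\text{basic tuning},\\ D&\text{entropic tuning},\ a+g<1,\\ D^3&\text{entropic tuning},\ a+g=1,\\ D\,e^{\alpha D}&\text{entropic tuning},\ a+g>1,\end{cases}\qquad \bar b_T:=\begin{cases}1+b_0&w_T\le b_0,\\ \sqrt\Phi\,(1+w_T)&w_T>b_0.\end{cases}$$

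**Theorem 2 (Stability and convergence).** Consider (1) under (2) and (6), with either tuning, and let Assumptions 1 and 2 hold. For every disturbance sequence and every $T\ge1$,
$$\max_{t<T}\|\widetilde X_{t+1}\|_{\rm F}\le C\sqrt\Phi\;\bar b_T.$$
The estimates are bounded, and bounded disturbances give a bounded state. If $W_t\equiv0$ and $b_0=0$, then $\sup_T\operatorname{Reg}(T)\le C\Phi$ and $X_t-X_t^{\rm d}\to0$.

*Proof.* Let $\mathbb B_t$ be the Frobenius ball with center $\lambda_t\mathcal L_tP_t$ and radius $b_t$, and put $H_t:=\operatorname{dist}(Y_t,\mathbb B_t)$. By (6b), $\mathcal L_t\widehat\Theta_t$ is the projection of $\mathcal L_tQ_t$ onto $\mathbb B_t$. Since $\widetilde X_{t+1}=Y_t-\mathcal L_t\widehat\Theta_t$,
$$H_t\le\|\widetilde X_{t+1}\|_{\rm F}\le H_t+2b_t. \tag{7}$$
An *epoch* starts at time $0$ or just after a reset. It runs up to and including the next reset, if there is one. The level $b_t$ is constant on each epoch.

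We first show that an epoch of level $b$ has no reset as long as its disturbances have norm at most $b$. The function
$$\mathcal V(Z):=f(\Theta)+f^*(Z)-\langle Z,\Theta\rangle$$
is nonnegative, and $\mathcal V(0)=f(\Theta)\le D$. If $\|W_t\|_{\rm F}\le b$, then
$$y_t^\star:=\langle V_t,\Theta\rangle\ge\frac{\langle R_t,Y_t\rangle-b}{\nu_t}.$$
So either $y_t=p_t$ or $p_t<y_t\le y_t^\star$. Also $\|V_t\|_*\le\ell_t/\nu_t\le1$. In the entropic tuning $\ell_t/\nu_t<1$, which gives $|p_t|,|y^\star_t|<1$ and $\Delta_t<\infty$.

The number $\eta=G'(y_t)-G'(p_t)$ satisfies $\eta y_t^\star\ge\eta y_t$. Hence (5) yields
$$\mathcal V(Z_t)-\mathcal V(Z_t+\eta V_t)\ge\eta y_t-G^*(G'(y_t))+G^*(G'(p_t))=\Delta_t.$$
Induction from the start of the epoch gives $S_t+\Delta_t\le D$, as claimed.

The next lemma, proved in Appendix A.2, controls a single epoch for arbitrary disturbances.

**Lemma 3.** In an epoch of level $b$,
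$$\sum_{t\text{ regular}}H_t^2+D\sup_ts_t^2\le C\Phi(1+b)^2,$$
where the supremum is over all steps of the epoch, including its reset.

At each reset, $1+b_t$ at least doubles, and $H_t\le b_{t+1}$ by (7) and (6d). Summing Lemma 3 over the epochs therefore gives
$$\sum_{t<T}H_t^2+D\max_{t<T}s_t^2\le C\Phi(1+b_T)^2. \tag{8}$$

It remains to bound $b_T$. If there is no reset before $T$, then $b_T=b_0$. Otherwise, let $t<T$ be the last reset and put $b=b_t$. The first part of the proof shows that $w_T>b\ge b_0$.

Residuals from earlier epochs have norm at most $b$, by (6d). At regular steps of the epoch containing $t$, they have norm at most $C\sqrt\Phi(1+b)$, by (7) and Lemma 3. In both tunings $\|\Theta-\lambda_tP_t\|\le3\sqrt D$. At the reset itself, Lemma 3 thus gives
$$\|\widetilde X_{t+1}\|_{\rm F}\le w_T+3\sqrt D\,s_t+b\le C\sqrt\Phi(1+w_T).$$
By (6d), we conclude that in all cases
$$1+b_T\le C\,\bar b_T. \tag{9}$$

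The residual bound follows from (7)–(9). The estimates lie in the convex hull of $\Omega\cup\{0\}$. The tracking error satisfies the stable recursion
$$X_{t+1}-X^{\rm d}_{t+1}=(\mathcal A-\mathcal{BK})(X_t-X^{\rm d}_t)+\widetilde X_{t+1},$$
so bounded disturbances give a bounded state. If $W_t\equiv0$ and $b_0=0$, there is no reset and $H_t=\|\widetilde X_{t+1}\|_{\rm F}=\|e_t\|_{\rm F}$. Then (8) bounds the regret and shows that $\widetilde X_t\to0$, so the tracking error vanishes. ∎

**Remark 1 (No prior bound is needed without noise).** Take the basic tuning with $W_t\equiv0$ and $b_0=0$. The law reduces to normalized mirror descent,
$$Z_{t+1}=Z_t+\ell_t^{-2}\mathcal L_t^\top\widetilde X_{t+1},\qquad \widehat\Theta_t=\nabla f^*(Z_t).$$
This does not involve $D$, and the proof of this case uses $D$ only through $f(\Theta)\le D$. Hence convergence and the bound $\operatorname{Reg}(T)\le C\Phi$ hold under the hypotheses of [1] alone, with $D=\max\{1,D_f(\Theta,\widehat\Theta_0;Z_0)/\mu\}$.

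**Theorem 4 (Regret bound).** Consider (1) under (2) and (6), with either tuning, and let Assumptions 1–3 hold. For every $T\ge1$,
$$\operatorname{Reg}(T)\le C\Big(\sigma(1+\sigma)\sqrt{DT}+\sigma^2D+\Phi\,\mathbb E\,\bar b_T^{\,2}\Big). \tag{10}$$

*Proof.* We use the following result [14, Theorem 1]. Let $r\ge0$ be lower semicontinuous and $\mu$-strongly convex on a closed convex set $\Omega$. For arbitrary vectors $\Gamma_t$, let $Q_t$ minimize
$$\sum_{i<t}\langle\Gamma_i,Q\rangle+r(Q)\Big(\sum_{i<t}\|\Gamma_i\|_*^2\Big)^{1/2}$$
over $\Omega$, or minimize $r$ if all earlier $\Gamma_i$ vanish. Then for $\Theta\in\Omega$,
$$\sum_{t<T}\langle\Gamma_t,Q_t-\Theta\rangle\le\Big(r(\Theta)+\frac{2.75}\mu\Big)\Big(\sum_{t<T}\|\Gamma_t\|_*^2\Big)^{1/2}+3.5\operatorname{diam}(\Omega)\max_{t<T}\|\Gamma_t\|_*.$$
The choice $r=f/\sqrt D$ produces the sequence $Q_t$ in (6a). The right-hand side is then at most $14(D\sum_{t<T}\|\Gamma_t\|_*^2)^{1/2}$.

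Put $q_t=\mathcal L_t(Q_t-\Theta)$, and define
$$\mathcal R=\mathbb E\sum_{t<T}\|q_t\|_{\rm F}^2,\qquad \mathcal S=\mathbb E\sum_{t<T}s_t^2,\qquad K=\Phi\,\mathbb E\,\bar b_T^{\,2}.$$
These are finite by (8) and (9), since $\mathbb Ew_T^2\le T\sigma^2$ and $\|q_t\|_{\rm F}\le3\sqrt Ds_t$. We have
$$\langle\Gamma_t,Q_t-\Theta\rangle=\|q_t\|_{\rm F}^2-\langle q_t,W_t\rangle,\qquad \|\Gamma_t\|_*\le s_t(\|q_t\|_{\rm F}+\|W_t\|_{\rm F}).$$
Both $q_t$ and $s_t$ are $\mathcal F_t$-measurable. Taking expectations and applying the Minkowski and Cauchy–Schwarz inequalities gives
$$\mathcal R\le14\Big(\mathcal R\cdot D\,\mathbb E\max_{t<T}s_t^2\Big)^{1/2}+14\sigma\sqrt{D\mathcal S}.$$
By (8) and (9), it follows that $\mathcal R\le CK+C\sigma\sqrt{D\mathcal S}$.

Next we account for the clipping. Projection onto $\mathbb B_t$ is nonexpansive, so
$$\|e_t\|_{\rm F}\le\|q_t\|_{\rm F}+\operatorname{dist}(\mathcal L_t\Theta,\mathbb B_t).$$
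The ball $\mathbb B_t$ is $\mathcal F_t$-measurable, and $\mathcal L_t\Theta=\mathbb E[Y_t\mid\mathcal F_t]$. Jensen's inequality gives $\operatorname{dist}(\mathcal L_t\Theta,\mathbb B_t)^2\le\mathbb E[H_t^2\mid\mathcal F_t]$. Therefore
$$\operatorname{Reg}(T)\le\mathcal R+\mathbb E\sum_{t<T}H_t^2\le CK+C\sigma\sqrt{D\mathcal S}. \tag{11}$$

Finally, Young's convolution inequality applied to $\xi_t$ gives
$$\mathcal S\le C\Big(T+\mathbb E\sum_{t<T}\|\widetilde X_{t+1}\|_{\rm F}^2\Big)\le C\big((1+\sigma^2)T+\operatorname{Reg}(T)\big).$$
Insert this in (11). The resulting term $C\sigma\sqrt{D\operatorname{Reg}(T)}$ is at most $\frac12\operatorname{Reg}(T)+\frac12C^2\sigma^2D$, and (10) follows. ∎

**Remark 2 (Interpretation of the regret bound).** The factor $\Phi$ does not multiply the $\sqrt{DT}$ term. The last term of (10) can be bounded in three common cases.

1. If $\|W_t\|_{\rm F}\le b_0$, it equals $\Phi(1+b_0)^2$.
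2. If nothing is known about the noise, take $b_0=0$. The term is then at most $2\Phi^2(1+\mathbb Ew_T^2)$. If $\sup_t\mathbb E\|W_t\|_{\rm F}^r<\infty$ for some $r>4$, this is $O(T^{2/r})=o(\sqrt T)$.
3. If $\mathbb E\exp(\|W_t\|_{\rm F}^2/\sigma^2)\le2$, take $b_0^2=\sigma^2\ln(T\Phi)$. Integrating $\mathbb P(w_T^2>x)\le2Te^{-x/\sigma^2}$ bounds the term by $C\Phi(1+\sigma^2\ln(eT\Phi))$.

## 4. Sparse Structures and Simplex-Type Sets

We consider the following five sets. The unit balls of the three norms model entrywise sparsity, group sparsity and low rank. A ball of radius $r$ reduces to the unit ball by replacing $(\Theta,\Psi)$ with $(\Theta/r,r\Psi)$, which multiplies $c$ and $g$ by $r$.

| Set $\Omega$ | Norm | $N$ | $\zeta_1(Z),\dots,\zeta_N(Z)$ |
|---|---|---|---|
| Unit ball | entrywise $\ell_1$ | $mk$ | absolute values of the entries |
| Unit ball | group $\ell_1/\ell_2$ | number of groups | Euclidean norms of the groups |
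| Unit ball | nuclear | $\min\{m,k\}$ | singular values |
| Simplex | entrywise $\ell_1$ | $mk$ | entries |
| Spectraplex ($m=k$) | nuclear | $k$ | eigenvalues of $(Z+Z^\top)/2$ |

Define
$$\varphi(Z)=\frac1{3N}\sum_{i=1}^N\big(1+2\cosh\zeta_i(Z)\big)\ \text{ for the balls},\qquad \varphi(Z)=\frac1N\sum_{i=1}^Ne^{\zeta_i(Z)}\ \text{ otherwise}.$$
Let $f=(\ln\varphi)^*$. The law (6) needs only the explicit map $\nabla f^*=\nabla\varphi/\varphi$.

**Lemma 5.** For each of the five sets, $f$ is entropic and satisfies Assumption 2 with $D=\ln(3N)$.

*Proof.* Fix $Z$ and $V$ with $\|V\|_*\le1$. We claim that there are symmetric matrices $\bar Z,\bar V$ of some size $r$, with $\|\bar V\|_{\rm op}\le1$, such that
$$\varphi(Z+\eta V)=r^{-1}\operatorname{Tr}e^{\bar Z+\eta\bar V}\qquad\text{for all }\eta\in\mathbb R.$$
For the simplex, use diagonal matrices. For the spectraplex, use the symmetric parts.

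For the nuclear ball, transpose if necessary so that $m\le k$. The rows of $Z$ and $V$ span a space of dimension at most $2m$. Embed it isometrically in $\mathbb R^{2m}$, which preserves the singular values of every linear combination of $Z$ and $V$. The dilation $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ then has the eigenvalues $\pm\zeta_i(Z)$ and $m$ further zeros, so the dilations of $Z$ and $V$ serve. For the other two balls, apply this construction to each entry or group, viewed as a matrix with one row, and take the direct sum.

Thus $\ln\varphi$ is convex and differentiable along every line. It is therefore convex and differentiable, and $f^*=\ln\varphi$. The Golden–Thompson inequality, $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$ for symmetric $A,B$, together with $e^{\eta\bar V}\preceq(\cosh\eta)\mathrm{Id}+(\sinh\eta)\bar V$, gives
$$f^*(Z+\eta V)-f^*(Z)\le\ln(\cosh\eta+p\sinh\eta),\qquad p=\frac{\operatorname{Tr}(e^{\bar Z}\bar V)}{\operatorname{Tr}e^{\bar Z}}=\langle V,\nabla f^*(Z)\rangle.$$
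This is (5) with $G=I$. The right-hand side is at most $p\eta+\eta^2/2$ by Hoeffding's lemma. So $f^*$ is $1$-smooth and $f$ is $1$-strongly convex.

The support function of $\Omega$ is $h(Z)=\max_i\zeta_i(Z)$, and $h-\ln(3N)\le f^*\le h$. Conjugating shows that $\operatorname{dom}f=\Omega$ and $0\le f\le\ln(3N)$ there. Finally, $\min f=-f^*(0)=0$. ∎

**Corollary 6 (Regret bound for the structured sets).** Let $\Omega$ be one of the five sets, with $N\ge2$. Let Assumptions 1 and 3 hold, with $\|W_t\|_{\rm F}\le\sigma$. The entropic tuning with $b_0=\sigma$ satisfies, for all $T$,
$$\operatorname{Reg}(T)\le C\sigma(1+\sigma)\sqrt{T\ln N}+C(1+\sigma^2)\begin{cases}\ln N&a+g<1,\\ \ln^3N&a+g=1,\\ N^\alpha\ln N&a+g>1.\end{cases}$$

*Proof.* Apply Theorem 4 and Lemma 5, with $\bar b_T=1+\sigma$. ∎

## 5. Lower Bounds

The controllers in this section are arbitrary causal, possibly randomized, feedback laws. They know everything about the system except $\Theta$.

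**Theorem 7 (Minimax lower bounds).** Fix $a\in[0,1)$, $c,g>0$ and $\varepsilon\in(0,1)$. There is $C=C(a,c,g,\varepsilon)$ such that the following hold for each of the five sets with $N\ge C$.

(i) There is a noiseless system satisfying Assumption 1 on which, for $T\ge C\ln N$, every controller has
$$\sup_{\Theta\in\Omega}\operatorname{Reg}(T)\ge\frac1C\begin{cases}\ln N&a+g<1,\\ \ln^3N&a+g=1,\\ N^\alpha/(\ln N)^{4\alpha}&a+g>1.\end{cases}$$

(ii) Let $0<\sigma\le1$ and $\sigma^{-2}\ln N\le T\le\sigma^2N^{2-\varepsilon}$. There is a system satisfying Assumption 1, with i.i.d. centered noise bounded by $\sigma$, on which every controller has
$$\sup_{\Theta\in\Omega}\operatorname{Reg}(T)\ge\frac1C\,\sigma\sqrt{T\ln N}.$$

*Proof.* Call $(n,\gamma)$ *admissible* if some $N$ vectors in $\{\pm1\}^n$ have a convex hull containing $[-\gamma,\gamma]^n$. Clearly $(\lfloor\log_2N\rfloor,1)$ is admissible. The following lemma is proved in Appendix A.3.

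**Lemma 8.** (a) For each $\gamma\in(0,1)$ there is $C_\gamma$ such that $(n,\gamma)$ is admissible whenever $n\ge C_\gamma$ and $N\ge C_\gamma n^4e^{nI(\gamma)}$.

(b) If $1\le j\le n$ are integers with $jn\ge100$ and $N>e^{3j}n\ln(3n)$, then $(n,\frac14\sqrt{j/n})$ is admissible.

Each of the five sets contains $N$ coordinate matrices $\Theta^{(1)},\dots,\Theta^{(N)}$ all of whose signed sums have dual norm one. Take all entries, one entry per group, or the diagonal entries, as appropriate.

Given an admissible pair with vectors $v^1,\dots,v^N$, put
$$F_t=\sum_{i=1}^Nv^i_t\,\Theta^{(i)},\qquad t=0,\dots,n-1.$$
Then $\|F_t\|_*=1$. For every sign vector $\omega\in\{\pm1\}^n$, some convex combination $\Theta_\omega\in\Omega$ of the $\Theta^{(i)}$ satisfies
$$\langle F_t,\Theta_\omega\rangle=\gamma\omega_t\qquad\text{for all }t<n. \tag{12}$$
We draw $\omega$ uniformly and bound the average regret from below.

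*Part (i).* Let $X_t\in\mathbb R^{n\times m}$, with $X_0=0$, $\mathcal K=0$ and $U^{\rm d}_t=0$. Let $\mathcal A$ shift the rows down by one and multiply by $a$. This operator is nilpotent, hence Schur stable. Let $\mathcal B(U)$ have $\operatorname{Tr}U$ in entry $(1,1)$ and zeros elsewhere. For $t<n$, set
$$\ell(X,t)=c+g\|X\|_1,\qquad \Psi(X,t)=\ell(X,t)F_t^\top,$$
where $\|\cdot\|_1$ is the entrywise norm. For $t\ge n$, set $\Psi=0$ and $\ell=c$. For every input and $t<n$ we have $\|X_t\|_1=\xi_t$. Hence Assumption 1 holds, with $\ell_t=c+g\xi_t$ for $t<n$.

By (12), $\|e_t\|_{\rm F}=|\gamma\ell_t\omega_t+\operatorname{Tr}U_t|$. The pair $(\ell_t,U_t)$ depends only on $\omega_0,\dots,\omega_{t-1}$ and the controller's randomization. Averaging over $\omega_t$ gives $\mathbb E\|e_t\|_{\rm F}\ge\gamma\,\mathbb E\ell_t$. Consequently, for $t<n-1$ and $T\ge n$,
$$\mathbb E\ell_{t+1}\ge(1-a)c+(a+g\gamma)\mathbb E\ell_t,\qquad \sup_\Theta\operatorname{Reg}(T)\ge\frac{\gamma^2}2\sum_{i<n}(\mathbb E\ell_i)^2. \tag{13}$$

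If $a+g\le1$, take $\gamma=1$ and $n=\lfloor\log_2N\rfloor$. Since $\ell_t\ge c$, the regret is at least $c^2n/2$. If $a+g=1$, then $\mathbb E\ell_t\ge c(1+(1-a)t)$, and the regret is at least $n^3/C$.

If $a+g>1$, take the maximizer $\gamma$ of Lemma 1, so that $a+g\gamma=e^{\alpha I(\gamma)/2}$. By Lemma 8(a), for a sufficiently large constant $C_0$ we may take
$$n=\Big\lfloor\frac{\ln N-4\ln\ln N-C_0}{I(\gamma)}\Big\rfloor.$$
Then $\mathbb E\ell_{n-1}\ge c\,e^{\alpha(n-1)I(\gamma)/2}\ge C^{-1}(N/\ln^4N)^{\alpha/2}$, and (13) proves the claim.

*Part (ii).* Put
$$n=\big\lceil\sqrt{T\ln N}/\sigma\big\rceil,\qquad j=\big\lfloor\tfrac{\varepsilon}{12}\ln N\big\rfloor,\qquad \gamma=\tfrac14\sqrt{j/n}.$$
The conditions on $T$ give $j\le\ln N\le n\le T$ and $n\le1+N^{1-\varepsilon/2}\sqrt{\ln N}$. Since $e^{3j}\le N^{\varepsilon/4}$, Lemma 8(b) applies for large $N$.

Keep the operators of part (i), and take $\ell\equiv c$. Form $n$ consecutive time blocks of length $L=\lfloor T/n\rfloor$. Use $\Psi=\min\{c,1\}F_i^\top$ in block $i$, and $\Psi=0$ after the last block. Let the noise act on entry $(1,1)$, with density
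$$h(w)=\sigma^{-1}\cos^2\!\big(\pi w/(2\sigma)\big),\qquad |w|\le\sigma.$$
Put $\mu=\min\{c,1\}\gamma$. Whatever the inputs, the measurements $Y_t$ in block $i$ are independent noisy copies of $\mu\omega_i$. The other blocks are independent of $\omega_i$.

For one measurement, the squared Hellinger distance between the two signs is
$$\int\big(\sqrt{h(w-\mu)}-\sqrt{h(w+\mu)}\big)^2dw\le4\mu^2\int\big((\sqrt h)'\big)^2=\frac{\pi^2\mu^2}{\sigma^2}.$$
This quantity is subadditive under products, and $L\mu^2\le Tj/(16n^2)\le\sigma^2/192$. The total variation distance for a whole block is therefore at most $\pi/\sqrt{192}<1/2$.

It follows that at each time in block $i$, the event $\omega_i\operatorname{Tr}U_t\ge0$ has probability at least $1/4$. On this event $\|e_t\|_{\rm F}\ge\mu$. The average regret is at least
$$\frac{nL\mu^2}8\ge\frac{T\mu^2}{16}\ge\frac1C\,\sigma\sqrt{T\ln N}.\qquad∎$$

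**Remark 3 (The hard instances and the exponent).** For $a=0$ and $m=1$, one state coordinate suffices, so the lower bounds already hold for $x_{t+1}=\theta^\top\psi(x_t,t)+u_t+W_t$. By Carathéodory's theorem, the parameters in part (i) can be chosen with $O(\ln N)$ nonzero entries.

Taking $\gamma=1$ in (4) gives $\alpha\ge2\log_2(a+g)$. For $a=0$, the bound $I(\gamma)\ge\gamma^2/2$ and the choice $\gamma=\sqrt e/g$ show that $\alpha\sim2g^2/e$ as $g\to\infty$.

## 6. Conclusions and Future Directions

Mirror-descent adaptive control admits a priori stability and regret bounds under linear regressor growth and process noise. For the five structured sets, a start-up cost polylogarithmic in the dimension can be guaranteed exactly when the loop gain is at most one. Above that threshold the optimal cost is $N^{\alpha+o(1)}$, and an explicit first-order law attains it.

Three questions remain. A polylogarithmic gap separates the bounds when $a+g>1$. The sharp rates use knowledge of $(a,c,g)$. Finally, for noise of unknown size our start-up term contains $\Phi^2$ in place of $\Phi$, and we do not know whether this is necessary.

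## Appendix A. Proofs of Auxiliary Lemmas

### A.1 Proof of Lemma 1

The ratio in (4) is negative near $0$ and positive at $1$. It is decreasing near $1$, because $I'(\gamma)\to\infty$. Hence it has an interior maximizer $\gamma$, at which
$$\ln(a+g\gamma)=\tfrac\alpha2I(\gamma),\qquad \frac g{a+g\gamma}=\tfrac\alpha2\operatorname{artanh}\gamma. \tag{14}$$
Note that $0<\lambda<1$. We claim that
$$F(y,p):=D_I(y,p)-\frac{(y-\lambda p)^2}{2\lambda}\ \ge\ I(\gamma)-\frac{\gamma^2}{2\lambda}. \tag{15}$$
The function $D_I$ is the relative entropy between $\pm1$-valued variables with means $y$ and $p$. So $F$ extends lower semicontinuously to $[-1,1]^2$ and attains its minimum there. If $|p|<1$, the minimum is not at $y=\pm1$, because $\partial_yF\to\pm\infty$ there. If $|p|=1$, then $F$ is finite only for $y=p$. Two cases remain.

*An interior minimum.* The stationarity conditions are
$$y-\lambda p=\frac{y-p}{1-p^2},\qquad \operatorname{artanh}y-\operatorname{artanh}p=\frac{y-\lambda p}\lambda.$$
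If $p\ne0$, the first gives $\lambda=(1-yp)/(1-p^2)$. With $x=\operatorname{artanh}y-\operatorname{artanh}p$, the second becomes
$$x=\frac{y-p}{1-yp}=\tanh x.$$
This forces $y=p$ and $\lambda=1$, a contradiction. Hence $p=0$. Since $\operatorname{artanh}(y)/y$ increases on $(0,1)$, the function $F(y,0)=I(y)-y^2/(2\lambda)$ is smallest at $y=\pm\gamma$. There (15) holds with equality.

*The corners $y=p=\pm1$.* Here $F=-(1-\lambda)^2/(2\lambda)$. Regard $\lambda=\gamma/\operatorname{artanh}\gamma$ as a function of $\gamma\in(0,1)$, and set
$$\chi(\gamma)=\frac{\gamma^2-(1-\lambda)^2}{2\lambda}-I(\gamma).$$
Then $\chi(0^+)=0$ and $\chi'=\frac12(1/\lambda)'\,(\gamma^2+\lambda^2-1)$, where $(1/\lambda)'>0$. With $z=\operatorname{artanh}\gamma$,
$$\lambda=\frac{\tanh z}z\ge\frac1{\cosh z}=\sqrt{1-\gamma^2}.$$
Thus $\chi\ge0$, which is (15) at the corners.

Rearranging (15) gives $(y-\lambda p)^2\le\gamma^2+2\lambda(D_I(y,p)-I(\gamma))$. This is the first asserted inequality. The case $y=p=0$ shows that $\rho$ is well defined.

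The function $x\mapsto\ln(a+g\sqrt x)$ is strictly concave. By (14), at $x=\gamma^2$ it has value $\alpha I(\gamma)/2$ and slope $\alpha/(4\lambda)$. Its tangent line gives
$$\ln(a+g\rho(\Delta))\le\frac\alpha2I(\gamma)+\frac\alpha{4\lambda}\cdot2\lambda(\Delta-I(\gamma))=\frac{\alpha\Delta}2.$$
The inequality is strict for $\Delta\ne I(\gamma)$, and in particular for $\Delta=0$. ∎

### A.2 Proof of Lemma 3

Let the epoch start at $\tau$. Write $M=4c+4gb/(1-a)\le C(1+b)$ and $v_t=(s_t-M)_+$. By (6d), all residuals before the epoch have norm at most $b$. Hence $\xi_\tau\le b/(1-a)$ and $v_\tau=0$.

All sums below run over regular steps of the epoch, unless stated otherwise. With $\delta_t=y_t-p_t\ge0$, we have $\sum\Delta_t\le D$ and $\delta_t^2\le2\Delta_t$.

Define $\rho(\Delta)=\sqrt{2\Delta}$ in the basic tuning. In the entropic tuning, take $\rho\equiv1$ if $a+g\le1$, and take $\rho$ from Lemma 1 otherwise. At a regular step,
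$$H_t=\big(\langle R_t,Y_t\rangle-b-\nu_t\lambda_tp_t\big)_+\le\nu_t|y_t-\lambda_tp_t|\le M\delta_t+v_t\rho(\Delta_t). \tag{16}$$
In the basic tuning, the last inequality follows from $\nu_t\le M+v_t$. In the entropic tuning, it follows from
$$s_t(y_t-\lambda_tp_t)=\min\{s_t,M\}\,\delta_t+v_t(y_t-\lambda p_t),$$
together with Lemma 1, or with $|y_t|<1$ when $\lambda=0$.

By (7), $s_{t+1}\le\frac12(1-a)M+as_t+gH_t$. Writing $\Lambda(\Delta)=a+g\rho(\Delta)$, we obtain
$$v_{t+1}\le\Big(\Lambda(\Delta_t)v_t+gM\delta_t-\tfrac{1-a}2M\Big)_+\le\Big(\Lambda(\Delta_t)v_t+\kappa M\Delta_t-\tfrac{1-a}4M\Big)_+. \tag{17}$$
Here $\kappa=2g^2/(1-a)$, and the second inequality uses $g\sqrt{2\Delta}\le\frac{1-a}4+\kappa\Delta$.

*Entropic tuning with $a+g<1$.* We have $v_{t+1}\le(a+g)v_t+gM\delta_t$ and $\delta_t\le2$. Thus $\sup v_t\le CM$, and Young's convolution inequality gives $\sum v_t^2\le CM^2D$. Now use (16).

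*Entropic tuning with $a+g=1$.* Inequality (17) implies
$$v_{t+1}+\tfrac{1-a}4M\,\mathbf 1\{v_{t+1}>0\}\le v_t+\kappa M\Delta_t.$$
Summing shows that $v_t\le\kappa MD$, and that $v_t$ is positive at most $4\kappa D/(1-a)$ times. Hence $\sum v_t^2+D\sup s_t^2\le CM^2D^3$. Again use (16).

*The remaining cases.* Put $\beta=g^2/(2(1-a))$ in the basic tuning and $\beta=\alpha/2$ in the entropic tuning. In both cases,
$$\Phi=De^{2\beta D},\qquad \Lambda(0)<1,\qquad \Lambda(\Delta)\le e^{\beta\Delta}.$$
For the basic tuning, the last bound follows from $a+g\sqrt{2\Delta}\le1+\beta\Delta$. By continuity, there are $\Delta_*>0$ and $\bar a<1$, depending only on $(a,g)$, such that $\Lambda\le\bar a$ on $[0,\Delta_*]$.

Define $\bar v_\tau=0$ and $\bar v_{t+1}=\Lambda(\Delta_t)\bar v_t+\kappa M\Delta_t$ at regular steps. Then $v_t\le\bar v_t$. The rescaled sequence $z_t=\bar v_te^{-\beta S_t}$ satisfies
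$$z_{t+1}\le z_t-(1-\bar a)z_t\,\mathbf 1\{\Delta_t\le\Delta_*\}+\kappa M\Delta_te^{-\beta S_{t+1}}.$$
Since $\sum\Delta_te^{-\beta S_{t+1}}\le\int_0^\infty e^{-\beta x}dx=1/\beta$, we get
$$\sup z_t\le CM,\qquad \sum_{\Delta_t\le\Delta_*}z_t\le CM.$$
For the other regular steps, telescoping $e^{\beta S_{t+1}}-e^{\beta S_t}$ gives
$$\sum_{\Delta_t>\Delta_*}e^{\beta S_t}\le\frac{e^{\beta D}}{e^{\beta\Delta_*}-1}.$$
Because $S_t\le D$, these bounds show that the sum of $\bar v_t$ over the whole epoch, including its reset, is at most $CMe^{\beta D}$.

In particular, $\sup s_t\le CMe^{\beta D}$. Since $gv_t\rho(\Delta_t)\le\bar v_{t+1}$, inequality (16) gives $\sum H_t^2\le4M^2D+CM^2e^{2\beta D}$. ∎

### A.3 Proof of Lemma 8

Let $v$ be uniform on $\{\pm1\}^n$. Suppose that
$$\mathbb P\big(\langle v,u\rangle\ge\gamma+1/n\big)\ge p\quad\text{whenever }\|u\|_1=1,\qquad\text{and}\qquad Np>n\ln(3n).$$
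The $\ell_1$ unit sphere has a $1/n$-net with at most $(3n)^n$ points. Take $N$ independent copies $v^i$ of $v$. By the union bound, with positive probability every net point $u$ satisfies $\max_i\langle v^i,u\rangle\ge\gamma+1/n$. Then $\max_i\langle v^i,u\rangle\ge\gamma\|u\|_1$ for all $u$. Comparing support functions shows that $(n,\gamma)$ is admissible. It remains to find $p$.

(a) By symmetry, assume $u\ge0$. For large $n$, choose an attainable value $x\in[\gamma+2/n,\gamma+4/n]$ of the coordinate average of $v$. By the standard binomial estimate, this value has probability at least $e^{-nI(x)}/(n+1)$. Conditionally on it, $\langle v,u\rangle$ has mean $x$ and is at most $1$. It is therefore at least $\gamma+1/n$ with conditional probability at least $1/n$. Since $n(I(x)-I(\gamma))$ is bounded, we may take $p=c_\gamma n^{-2}e^{-nI(\gamma)}$ for some $c_\gamma>0$.

(b) We use a blocking argument in the manner of [17]. Split the coordinates into $j$ blocks of size at most $2n/j$. For a block $B$, the sum $\sum_{i\in B}u_iv_i$ is symmetric, with second moment $\|u_B\|_2^2$ and fourth moment at most $3\|u_B\|_2^4$. By the Paley–Zygmund inequality, with probability at least $3/32>e^{-3}$ it is at least
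$$\tfrac12\|u_B\|_2\ge\|u_B\|_1\sqrt{j/(8n)}.$$
The blocks are independent. Hence, with probability at least $p=e^{-3j}$,
$$\langle v,u\rangle\ge\sqrt{j/(8n)}\ge\tfrac14\sqrt{j/n}+1/n,$$
where the last step uses $jn\ge100$. ∎
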